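\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\Atld}{\widetilde{A}}
\newcommand{\gqr}{\widetilde{\gamma}_{sn}^{(QR)}}
\newcommand{\nrm}[1]{\Vert #1 \Vert_2}

\title{A short proof of the finite precision bounds for\\
mixed precision sketching in least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $R$-factor of a sketch of a tall matrix is a widely used least-squares
preconditioner, and low precision makes it cheaper to form. Carson and
Dau\v{z}ickait\.{e} bounded the norms and condition numbers of this factor and of
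the preconditioned matrix when the sketch and its QR factorization are computed
in two different precisions. Their proof estimates the distance between the
computed and exact factors by Cholesky perturbation theory. We show that this
distance is not needed: the whole theorem follows from the backward error of
Householder QR by two applications of the triangle inequality. The proof
neglects no higher order terms, replaces the amplification factor by its square
root, and removes a logarithmic factor from the assumptions. We also recover the
estimates on which the associated iterative refinement analysis depends.
\end{abstract}

\section{Introduction}

Consider the least-squares problem $\min_x \nrm{b-Ax}$, where
$A\in\mathbb{R}^{m\times n}$ has rank $n$ and $m\gg n$. Iterative solvers for
this problem can be accelerated by choosing a sketching matrix
$\Omega\in\mathbb{R}^{s\times m}$, factorizing $\Omega A=QR$, and working with
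$AR^{-1}$ in place of $A$. The idea is due to Rokhlin and Tygert
\cite{rokhlin}; see \cite{avron} for a fast implementation and \cite{georgiou}
for one that uses mixed precision.

In floating point arithmetic we obtain a different factor $\Rhat$. The main
result of Carson and Dau\v{z}ickait\.{e} \cite[Theorem 3.1]{cd} covers an
arbitrary $\Omega$ and separate precisions for sketching and factorizing. It
states that $\Rhat$, $A\Rhat^{-1}$, and their (pseudo)inverses exceed their
exact counterparts in norm by at most an explicit factor $\beta$. The proof
writes $\Rhat=(I+\Gamma_1)(I+\Gamma_2)R$ with triangular $\Gamma_1$ and
$\Gamma_2$, bounds these matrices by applying an inequality of Edelman and
Mascarenhas \cite{edelman} to two perturbed Gram matrices, and expands the
inverses to first order.

Each norm in the theorem, however, is the maximum of a quotient in which $\Rhat$
appears only through the length $\nrm{\Rhat x}$. Orthogonal factors do not
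affect this length, so it can be read off from the backward error without
comparing the two triangular matrices. We use this observation to do the
following.
\begin{itemize}
\item We prove \cite[Theorem 3.1]{cd}, with its assumptions and constants, from
a single two-sided inequality between $\nrm{\Rhat x}$ and $\nrm{Rx}$.
\item We obtain from the same lines a smaller amplification factor under weaker
assumptions, valid for every singular value.
\item We show by an example that the logarithm in \cite{cd} cannot be removed
from the bounds on the triangular perturbations, although the theorem does not
need it.
\end{itemize}
The tools are standard, and Section~\ref{sec:previous} credits the related
arguments.

Section~\ref{sec:background} collects the two facts that we use.
Section~\ref{sec:main} contains the theorem and its proof,
Section~\ref{sec:lsir} treats the application to iterative refinement, and
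Section~\ref{sec:conclusions} concludes.

\section{Background on norms and Householder QR}\label{sec:background}

Let $B$ have $n$ linearly independent columns. Then $\nrm{B}$ and
$1/\nrm{B^\dagger}$ are the largest and smallest values of $\nrm{By}/\nrm{y}$,
and $\kappa_2(B)=\nrm{B}\nrm{B^\dagger}$. In particular,
\begin{equation}\label{eq:relative}
\nrm{Ex}\le\nrm{E}\nrm{x}\le\nrm{E}\nrm{B^\dagger}\,\nrm{Bx}
\end{equation}
for every $x\in\mathbb{R}^n$ and every matrix $E$ with $n$ columns. If
$P\in\mathbb{R}^{n\times n}$ is nonsingular, the substitution $y=Px$ gives
\begin{equation}\label{eq:quotients}
\nrm{BP^{-1}}=\max_{x\ne0}\frac{\nrm{Bx}}{\nrm{Px}},\qquad
\nrm{(BP^{-1})^\dagger}=\max_{x\ne0}\frac{\nrm{Px}}{\nrm{Bx}}.
\end{equation}

We work in the standard model of floating point arithmetic, without overflow or
underflow. Householder QR applied to $\Yhat\in\mathbb{R}^{s\times n}$, $s\ge n$,
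with unit roundoff $u_{QR}$ returns an upper triangular
$\Rhat\in\mathbb{R}^{n\times n}$ such that \cite[Theorem 19.4]{higham}
\begin{equation}\label{eq:householder}
\Yhat+\Delta_H=\bar Q\Rhat,\qquad \bar Q^T\bar Q=I,\qquad
\nrm{\Delta_He_j}\le\gqr\nrm{\Yhat e_j},\quad j=1,\dots,n.
\end{equation}
Here $\gqr=csnu_{QR}/(1-csnu_{QR})$, $csnu_{QR}<1$, and $c$ is a small constant,
which also absorbs any initial rounding of $\Yhat$ to precision $u_{QR}$.
Summing squares over the columns yields
\begin{equation}\label{eq:deltaH}
\nrm{\Delta_H}\le\Vert\Delta_H\Vert_F\le\gqr\Vert\Yhat\Vert_F
\le n^{1/2}\gqr\nrm{\Yhat}.
\end{equation}
The textbook result \eqref{eq:householder} defines the constant $\gqr$ that
appears in the theorem. It is also the starting point of \cite{cd}, and it is
the only result that our proof cites.

\section{Sketching and factorizing in two precisions}\label{sec:main}

The computation to be analyzed is Algorithm~\ref{alg:R}. We assume that
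$\Omega A$ has rank $n$, which is needed for $R^{-1}$ to exist in the exact
economic factorization $\Omega A=QR$. Nothing else is assumed about $\Omega$,
and the diagonal entries of $R$ and $\Rhat$ may have any signs.

\begin{algorithm}[ht]
\caption{Sketched $R$-factor in two precisions \cite{cd}}\label{alg:R}
\textbf{Input:} $A\in\mathbb{R}^{m\times n}$, $\Omega\in\mathbb{R}^{s\times m}$
\qquad \textbf{Output:} $\Rhat\in\mathbb{R}^{n\times n}$
\begin{algorithmic}[1]
\State $\Yhat\gets$ the computed product $\Omega A$ \Comment{$u_s$}
\State $\Rhat\gets$ the computed Householder $R$-factor of $\Yhat$
\Comment{$u_{QR}$}
\end{algorithmic}
\end{algorithm}

\subsection{Bounding $\Rhat$}

The following is \cite[Theorem 3.1]{cd}, apart from the last sentence, which
strengthens it.

\begin{theorem}\label{th:main}
Write $\Yhat=\Omega A+\Delta_s$, so that $\Delta_s$ contains all errors of
step~1, including the rounding of $A$ to precision $u_s$. Let
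$L=(2\log_2n+4)n^{1/2}$, suppose that
\begin{equation}\label{eq:assumptions}
L\gqr\kappa_2(\Yhat)<1\quad\text{and}\quad
L\nrm{(\Omega A)^\dagger}\nrm{\Delta_s}<1,
\end{equation}
and define
\[
\beta=\bigl(1+18L\gqr\kappa_2(\Omega A)\bigr)
\bigl(1+2L\nrm{(\Omega A)^\dagger}\nrm{\Delta_s}\bigr).
\]
Then $\Rhat$ is nonsingular and
\begin{align}
\nrm{\Rhat}&\le\beta\nrm{\Omega A}, &
\nrm{(A\Rhat^{-1})^\dagger}&\le\beta\nrm{(AR^{-1})^\dagger},\label{eq:b1}\\
\nrm{\Rhat^{-1}}&\le\beta\nrm{(\Omega A)^\dagger}, &
\nrm{A\Rhat^{-1}}&\le\beta\nrm{AR^{-1}},\label{eq:b2}\\
\kappa_2(\Rhat)&\le\beta^2\kappa_2(\Omega A), &
\kappa_2(A\Rhat^{-1})&\le\beta^2\kappa_2(AR^{-1}).\label{eq:b3}
\end{align}
All six bounds remain true with $\beta^{1/2}$ in place of $\beta$.
\end{theorem}

\begin{proof}
Set
\begin{equation}\label{eq:eta}
\eta_s=\nrm{(\Omega A)^\dagger}\nrm{\Delta_s},\qquad
\eta_{QR}=n^{1/2}\gqr\kappa_2(\Yhat),\qquad
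\theta=\frac{1}{(1-\eta_s)(1-\eta_{QR})}.
\end{equation}
Since $L\ge4n^{1/2}$, both $\eta_s$ and $\eta_{QR}$ are less than $1/4$. For any
$x$, we have $\nrm{\Delta_sx}\le\eta_s\nrm{\Omega Ax}$ by \eqref{eq:relative},
and $\nrm{\Omega Ax}=\nrm{Rx}$. The triangle inequality gives
\begin{equation}\label{eq:step1}
(1-\eta_s)\nrm{Rx}\le\nrm{\Yhat x}\le(1+\eta_s)\nrm{Rx}.
\end{equation}
Thus $\Yhat$ has rank $n$ and $\kappa_2(\Yhat)\le\frac53\kappa_2(\Omega A)$. In
the same way, $\nrm{\Delta_Hx}\le\eta_{QR}\nrm{\Yhat x}$ by \eqref{eq:relative}
and \eqref{eq:deltaH}, and $\nrm{(\Yhat+\Delta_H)x}=\nrm{\Rhat x}$, so
\begin{equation}\label{eq:step2}
(1-\eta_{QR})\nrm{\Yhat x}\le\nrm{\Rhat x}\le(1+\eta_{QR})\nrm{\Yhat x}.
\end{equation}
As $1+t\le(1-t)^{-1}$ for $0\le t<1$, these combine to
\begin{equation}\label{eq:key}
\theta^{-1}\nrm{Rx}\le\nrm{\Rhat x}\le\theta\nrm{Rx}
\qquad\text{for all }x\in\mathbb{R}^n.
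\end{equation}

Hence $\Rhat$ is nonsingular, and changing $P$ from $R$ to $\Rhat$ multiplies
each quotient in \eqref{eq:quotients} by at most $\theta$. The choices $B=I$ and
$B=A$ give \eqref{eq:b1} and \eqref{eq:b2} with $\theta$ in place of $\beta$,
because $R$ and $\Omega A$ have the same singular values. Their products give
\eqref{eq:b3} with $\theta^2$. Finally, $(1-t)^{-2}\le1+4t$ on $[0,1/4]$, by
convexity and the values at the endpoints, so
\[
\theta^2\le(1+4\eta_{QR})(1+4\eta_s)
\le\bigl(1+\tfrac53L\gqr\kappa_2(\Omega A)\bigr)(1+L\eta_s)\le\beta,
\]
and $\theta\le\beta^{1/2}\le\beta$.
\end{proof}

\subsection{Comments}\label{sec:comments}

The proof of Theorem~\ref{th:main} is complete, and nothing below is needed for
it. We note first that the threshold $1/4$ served only to compare $\theta$ with
$\beta$. Dropping that comparison leaves a statement without logarithms.

\begin{cor}\label{cor:general}
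In the notation \eqref{eq:eta}, assume only that $\eta_s<1$ and $\eta_{QR}<1$.
Then, for every $B$ with $n$ linearly independent columns,
\begin{equation}\label{eq:allsv}
\theta^{-1}\sigma_i(BR^{-1})\le\sigma_i(B\Rhat^{-1})\le\theta\,\sigma_i(BR^{-1}),
\qquad i=1,\dots,n.
\end{equation}
Moreover, $\Rhat$ is an exact $R$-factor of $(G\Omega)A$ for some
$G\in\mathbb{R}^{s\times s}$ with $\nrm{G}\le\theta$ and $\nrm{G^{-1}}\le\theta$.
\end{cor}

\begin{proof}
Inequalities \eqref{eq:step1}--\eqref{eq:key} hold as before, and
\eqref{eq:allsv} follows from the Courant--Fischer formula
$\sigma_i(BP^{-1})=\max_{\dim S=i}\min_{0\ne x\in S}\nrm{Bx}/\nrm{Px}$. Take
\[
G=(I+\Delta_H\Yhat^\dagger)(I+\Delta_s(\Omega A)^\dagger).
\]
Then $G\Omega A=(I+\Delta_H\Yhat^\dagger)\Yhat=\bar Q\Rhat$, and the two factors
of $G$ are within $\eta_{QR}$ and $\eta_s$ of the identity, respectively.
\end{proof}

The rounding errors can therefore be charged entirely to the sketching matrix,
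with $A$ left unchanged. The freedom in $B$ also covers
\cite[Corollary 3.2]{cd}, in which a rounded matrix $A_s$ is sketched and $A$ is
preconditioned: use $A_s$ in Algorithm~\ref{alg:R} and take $B=I$ and $B=A$.

The factor $\theta$ is the best that \eqref{eq:householder} and the size of
$\Delta_s$ allow. Let $\Omega A=I$ and $\Delta_s=-\eta_sI$, and let
$\Delta_H=-\eta_{QR}(1-\eta_s)vv^T$ with $v=n^{-1/2}(1,\dots,1)^T$. The column
bounds in \eqref{eq:householder} hold with equality, and
$\nrm{\Rhat^{-1}}=\theta$. We do not claim that actual rounding errors take this
form.

By contrast, a bound on the distance between the triangular factors must contain
a logarithm. To see this, we adapt the classical example for triangular
truncation; see, e.g., \cite{angelos}. Let $n=2k$ and let
$T\in\mathbb{R}^{k\times k}$ have zero diagonal and entries $1/(j-i)$ elsewhere.
Hilbert's inequality states that $\nrm{T}\le\pi$. The strictly upper triangular
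part $U$ of $T$ satisfies
\[
\nrm{U}\ge\frac1k\sum_{i<j}\frac{1}{j-i}\ge\ln k-1.
\]
With $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, the matrix
$H=T\otimes J$ is symmetric. Take $\Omega A=R=I$ and $\Delta_s=tH$, and let $R_Y$
be the exact $R$-factor of $\Yhat$ with positive diagonal. Differentiating
$R_Y^TR_Y=(I+tH)^2$ at $t=0$ gives $R_Y=I+2t\,U\otimes J+O(t^2)$, and so
\[
\lim_{t\to0}\frac{\nrm{R_YR^{-1}-I}}{\eta_s}\ge\frac2\pi(\ln k-1).
\]
The matrix in the numerator is $\Gamma_2$ of \cite{cd}. It can be larger than
$\eta_s$ by a factor of order $\log n$, while by \eqref{eq:step1} all singular
values of $R_YR^{-1}$ lie in $[1-\eta_s,1+\eta_s]$.

\subsection{Previous work}\label{sec:previous}

Passing from a bound $\nrm{Ex}\le\eta\nrm{Bx}$, or from a multiplicative
perturbation, to relative bounds on singular values is a standard device of
relative perturbation theory \cite{demmel,eisenstat}. The substitution in
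\eqref{eq:quotients} is equally familiar from the exact arithmetic theory of
sketching.

The closest analyses of the computed factor that we know are the following.
Meier, Nakatsukasa, Townsend, and Webb \cite[Section 3]{meier} work in one
precision. They merge the errors of both steps into one perturbation $E$ and
bound $\kappa_2(\Rhat)$ and $\kappa_2(A\Rhat^{-1})$ using
$\nrm{E}\nrm{R^{-1}}$, the analogue of our $\eta_s$. For subspace embeddings,
Higgins et al.\ \cite[Section 5.2.6]{higgins} and Epperly, Meier, and Nakatsukasa
\cite[Lemma 6.3]{emn} apply Weyl's inequality to $\Rhat$ and then estimate
$A\Rhat^{-1}$ separately. Balabanov, Melnichenko, and Mahoney
\cite[Lemma 4.13]{balabanov} allow different error levels in the two steps and
show that the computed factor inherits the embedding property, which is the
nearest relative of \eqref{eq:key}. The last three works measure $\Rhat$ against
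the distortion of an embedding, whereas Theorem~\ref{th:main} measures it against
the exact $R$ for an arbitrary $\Omega$. Garrison, Chen, and Ipsen
\cite[Theorem 1]{garrison} do compare $\kappa_2(A\Rhat^{-1})$ with
$\kappa_2(AR^{-1})$ by a short argument based on the Banach lemma, but they take
a bound on $\Rhat-R$ as their hypothesis.

To our knowledge, the only earlier proof of the full two precision theorem is the
one in \cite{cd}. Our contribution is to compare $\nrm{\Rhat x}$ directly with
$\nrm{Rx}$, one precision at a time, which gives all six bounds together. No
forward error bound, embedding property, singular value perturbation theorem, or
expansion of an inverse is required.

\section{Consequences for FGMRES-based iterative refinement}\label{sec:lsir}

In \cite[Section 4]{cd}, the solution and residual are refined by applying FGMRES
to an augmented system with split preconditioning, where
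\[
\Atld_\alpha=\begin{bmatrix}\alpha I&A\\A^T&0\end{bmatrix},\qquad
M_R=M_L^T=\begin{bmatrix}I&0\\0&\Rhat\end{bmatrix},\qquad
K_\alpha=M_L^{-1}\Atld_\alpha M_R^{-1},\qquad\alpha>0.
\]
Theorem~\ref{th:main} is used there to bound $\kappa_2(M_L)$ and
$\kappa_2(K_\alpha)$. We derive these bounds with the smaller amplification
factor, using Bj\"orck's calculation for the augmented matrix \cite{bjorck}.

\begin{cor}\label{cor:lsir}
Let $m>n$ and let the assumptions of Theorem~\ref{th:main} hold. Set
\[
w=\sqrt{1+4\beta^{-1}\nrm{(AR^{-1})^\dagger}^{-2}}-1,\qquad
\alpha_*=2^{-1/2}\sigma_n(A\Rhat^{-1}).
\]
Then
\begin{align*}
\kappa_2(M_L)=\kappa_2(M_R)&\le\beta^{1/2}\max\bigl\{\nrm{\Omega A},\,
\nrm{(\Omega A)^\dagger},\,\beta^{1/2}\kappa_2(\Omega A)\bigr\},\\
\kappa_2(K_1)&\le\bigl(1+\beta^{1/2}\nrm{AR^{-1}}\bigr)\max\{1,2/w\},\\
\kappa_2(K_{\alpha_*})&\le2\beta\,\kappa_2(AR^{-1}).
\end{align*}
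\end{cor}

\begin{proof}
The first bound follows from
$\kappa_2(M_L)=\max\{\nrm{\Rhat},\nrm{\Rhat^{-1}},\kappa_2(\Rhat)\}$ and
Theorem~\ref{th:main}. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values
of $A\Rhat^{-1}$. The SVD makes $K_\alpha$ orthogonally similar to the direct sum
of $\alpha I_{m-n}$ and the blocks
$\left[\begin{smallmatrix}\alpha&\sigma_i\\ \sigma_i&0\end{smallmatrix}\right]$,
so
\[
\kappa_2(K_\alpha)=
\frac{\alpha+\sqrt{\alpha^2+4\sigma_1^2}}
{\min\{2\alpha,\sqrt{\alpha^2+4\sigma_n^2}-\alpha\}}.
\]
For $\alpha=1$, the numerator is at most $2+2\sigma_1$. The last sentence of
Theorem~\ref{th:main} shows that $\sigma_1\le\beta^{1/2}\nrm{AR^{-1}}$ and that
the denominator is at least $\min\{2,w\}$. For $\alpha=\alpha_*$, the quotient
equals $(1+\sqrt{1+8\kappa^2})/2\le2\kappa$, where
$\kappa=\sigma_1/\sigma_n\le\beta\kappa_2(AR^{-1})$.
\end{proof}

Assume that FGMRES is run accurately enough for the working precision $u$, as in
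\cite[(4.8)]{cd}. Up to constants and higher order terms, the general analyses of
refinement \cite{ch} and FGMRES \cite{cdfgmres} then ask for
$\kappa_2(M_L)\kappa_2(K_\alpha)<u^{-1}$ for the forward error and
$\kappa_2(M_L)\kappa_2(\Atld_\alpha)<u^{-1}$ for the backward error. We do not
reprove those analyses. Inserting Corollary~\ref{cor:lsir} and using $\beta\ge1$
recovers the conditions of \cite[Theorem 4.1]{cd}. As in \cite{cd}, this absorbs
the summand $1$ of the bound on $\kappa_2(K_1)$ into the constants, which is
justified when $\nrm{AR^{-1}}$ is bounded away from zero, for example when
$\Omega$ is a subspace embedding.

\section{Conclusions}\label{sec:conclusions}

Each step of Algorithm~\ref{alg:R} changes the length of every matrix-vector
product by a small relative amount, and the norms that measure the quality of the
preconditioner depend only on these lengths. This proves the two precision
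theorem of Carson and Dau\v{z}ickait\.{e} without any perturbation theory for
triangular factors. The argument uses Householder QR only through
$\Yhat+\Delta_H=\bar Q\Rhat$ and a bound on $\nrm{\Delta_H}$, so it applies to
any factorization with a backward error of this form.

\end{document}
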